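# A ONE-ROW PROOF OF ℓ₀–ℓ₁ EQUIVALENCE FOR MULTIPLE MEASUREMENT VECTORS (MMV)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an over-complete dictionary with unit-norm atoms and mutual coherence $M$. Chen and Huo showed that an exact representation of multiple measurement vectors with $k<(1+1/M)/2$ nonzero rows is the unique solution of both the $\ell_0$ and the $\ell_1$ minimization problem. We prove this from a single row of the Gram matrix and the triangle inequality. One estimate settles both problems, for any norm on the rows and any exponent $0\le p\le1$. The ingredients are classical, and the saving over the standard proof, which is already short, is modest.

The same estimate gives the conclusion under the weaker assumption $\mu(2k-1)<1$, where $\mu$ is the cumulative coherence. This contains both of Chen and Huo's thresholds based on the Gram matrix, as well as Tropp's condition $\mu(k)+\mu(k-1)<1$. All results concern noiseless data.

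## 1. INTRODUCTION

In the Multiple Measurement Vector (MMV) problem, several signals are to be built from one small set of atoms. The data are a dictionary $A\in\mathbb R^{m\times n}$, with $n>m$ and columns $a_1,\dots,a_n$ of Euclidean length one, and a matrix $B\in\mathbb R^{m\times L}$. One looks for a solution of

$$AX=B$$

with few nonzero rows. The Single Measurement Vector (SMV) problem is the case $L=1$.

For SMV, Donoho and Elad [2] and Gribonval and Nielsen [3] proved that a solution with fewer than $(1+1/M)/2$ nonzero entries is the only minimizer of both the $\ell_0$ and the $\ell_1$ norm. Here $M$ is the mutual coherence of $A$. Tropp [4] refined the condition by means of the cumulative coherence, and Gribonval and Nielsen [5] extended the conclusion to a large class of sparseness measures.

Chen and Huo stated the MMV version in [1, Thm. 3.1], which we take as the main theorem of that paper. Their journal article [6] allows an arbitrary norm on the rows.

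The usual proof verifies a null space criterion for the $\ell_1$ problem and then turns to the $\ell_0$ problem. We compare a competing solution with $X$ directly, after scaling so that the largest row of their difference has norm one. On this scale the two objectives obey the same row-by-row bound, and one summation finishes the proof for both. No earlier result is used.

Section 2 gives this proof and compares it with earlier ones. Section 3 weakens the hypothesis. Section 4 treats Orthogonal Matching Pursuit (OMP), and Section 5 examines the sharpness of the thresholds.

## 2. ℓ₀ AND ℓ₁ NORM SOLUTIONS

### 2.1. Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^L$. The $j$th rows of $X,Y,H$ are written $x_j,y_j,h_j$. For $0\le p\le 1$, with the convention $0^0=0$, consider

$$(\mathbf{P}p):\qquad \min\ J_p(Y)=\sum_{j=1}^n\|y_j\|^p,\qquad \text{s.t. } AY=B.$$

Thus $J_0$ counts the nonzero rows. When $\|\cdot\|$ is the $\ell_1$ norm, **(P0)** and **(P1)** are the two problems of [1].

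We use two properties of the function $t^p$, both evident for $p=0$ and $p=1$. It is nondecreasing and subadditive on $[0,\infty)$, and it satisfies $t\le t^p\le1$ on $[0,1]$.

**Definition 2.1** *With $G=A^TA$, the mutual coherence of $A$ is $M=\max_{i\ne j}|G_{ij}|$.*

We have $G_{ii}=1$, and $M>0$ because $n>m$.

### 2.2. Uniqueness and Equivalence

**Theorem 2.2** *Suppose that $AX=B$ and that $X$ has $k<(1+1/M)/2$ nonzero rows. Then $X$ is the unique solution of $(\mathbf Pp)$ for every $0\le p\le1$. In particular, it is the unique solution of both* **(P0)** *and* **(P1)**.

*Proof.* Let $Y\neq X$ satisfy $AY=B$, and put $H=Y-X$. As $J_p$ is homogeneous, we may scale $X,Y,B$ so that a largest row of $H$, say $h_i$, has norm $1$. Row $i$ of $GH=0$ reads $h_i=-\sum_{j\ne i}G_{ij}h_j$, so

$$1\le\sum_{j\ne i}|G_{ij}|\,\|h_j\|\le M\sum_{j\ne i}\|h_j\|. \tag{1}$$

Since every $\|h_j\|\le 1$, the triangle inequality gives

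$$\|y_j\|^p-\|x_j\|^p\ \ge\ \begin{cases}\ \ \ \|h_j\|^p\ \ge\ \|h_j\|, & x_j=0,\\ -\|h_j\|^p\ \ge\ \|h_j\|-2, & x_j\ne0.\end{cases} \tag{2}$$

Summing (2) over $j$ and using (1),

$$J_p(Y)-J_p(X)\ \ge\ 1+\sum_{j\ne i}\|h_j\|-2k\ \ge\ 1+\frac1M-2k\ >\ 0.\qquad\blacksquare \tag{3}$$

With the $\ell_1$ norm on the rows and $p\in\{0,1\}$, this is Theorem 3.1 of [1] in full. The case $p=0$ is also Theorem 2.4 there.

### 2.3. Relation to Earlier Proofs

The shortest earlier proof that we know is that of [2, 3], carried over to matrices. It has five steps.

1. Every coordinate of a nonzero null vector $h$ satisfies $|h_i|\le \frac{M}{1+M}\|h\|_1$.
2. Summing over the support shows that the support carries less than half of $\|h\|_1$.
3. The triangle inequality turns this null space criterion into $\ell_1$ optimality.
4. The result is applied to each column, or the criterion is restated for matrices as in [7, Thm. 3.1].
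5. A further argument treats **(P0)**. One either bounds the spark, or applies the $\ell_1$ result to a competing sparse solution.

The proof above keeps one instance of step 1 and the triangle inequality of step 3. The intermediate criterion, the passage from vectors to matrices and the second argument for **(P0)** all drop out. The scaling is what removes the second argument: a nonzero row $h_j$ contributes between $\|h_j\|$ and $1$ to $J_p(H)$, whether it is counted or measured. For the same reason, the exponents $0<p<1$ need no transfer theorem such as that of [5].

The individual inequalities are not new. Inequality (1) is the estimate of [2, 3]. For $L=p=1$, summing (2) shows that an $\ell_1$ minimizer has error $\|h\|_1\le2k\|h\|_\infty$, which appears in Tang and Nehorai [8, Cor. 3.2]. The link between coherence and the ratio $\|h\|_\infty/\|h\|_1$ is also explicit in Juditsky and Nemirovski [9, Sec. 4.3].

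For **(P1)** alone, therefore, our proof is a rearrangement of the known one. The simplification lies in obtaining the whole theorem from the single chain (3). It amounts to a few lines, and we claim no more than that.

## 3. CUMULATIVE COHERENCE

A second threshold in [1] uses sums of entries of $G$, and neither of the two thresholds dominates the other. Both follow from one condition if we omit the last inequality in (1).

**Definition 3.1** *For an integer $r\ge0$, the cumulative coherence [4] is*

$$\mu(r)=\max_i\ \max_{T\not\ni i,\ |T|\le r}\ \sum_{j\in T}|G_{ij}|.$$

*As in [1, 2], $\mu_{1/2}(G)$ is the least $r$ with $\mu(r)\ge1/2$.*

**Theorem 3.2** *Suppose that $AX=B$, that $X$ has $k\ge1$ nonzero rows, and that $\mu(2k-1)<1$. Then $X$ is the unique solution of $(\mathbf Pp)$ for every $0\le p\le1$.*

*Proof.* Suppose that $Y\ne X$ is feasible and $J_p(Y)\le J_p(X)$. Scale as in Theorem 2.2, and put $r=2k-1$. The first inequalities in (1) and (3) use no hypothesis on $k$, and the latter gives $\sum_{j\ne i}\|h_j\|\le r$.

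Let $T$ index the $r$ largest of the numbers $|G_{ij}|$, $j\ne i$, or all of them if there are fewer than $r$. Let $\theta$ be the largest of those left over, with $\theta=0$ if none is left. In either case $\theta r=\theta|T|$. Since $0\le\|h_j\|\le1$,

$$1\le\sum_{j\ne i}\bigl(|G_{ij}|-\theta\bigr)\|h_j\|+\theta\sum_{j\ne i}\|h_j\|\le\sum_{j\in T}\bigl(|G_{ij}|-\theta\bigr)+\theta r=\sum_{j\in T}|G_{ij}|\le\mu(r).$$

This contradicts the hypothesis. $\blacksquare$

**Corollary 3.3** *Let $AX=B$, where $X$ has $k\ge1$ nonzero rows. The conclusion of Theorem 3.2 holds under any one of the conditions*

$$k<(1+1/M)/2,\qquad k<\mu_{1/2}(G),\qquad \mu(k)+\mu(k-1)<1.$$

*Proof.* We have $\mu(r)\le rM$, and the second condition means $\mu(k)<1/2$. So each of the first two conditions implies the third. Splitting an index set in two gives $\mu(2k-1)\le\mu(k)+\mu(k-1)$. $\blacksquare$

The second condition gives Theorem 3.3 of [1], and the third is Tropp's [4]. For **(P0)** with $L=1$, the condition $\mu(2k-1)<1$ goes back to the bound on the spark in [2]. For **(P1)** we have not seen it stated. The recent text [10, Thm. 5.10] uses Tropp's condition, and Li and Chen [11] assume $\mu(k-1)+\mu(2k-1)<1$ in the noisy setting.

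## 4. ORTHOGONAL MATCHING PURSUIT

The same scaling yields the guarantees for OMP. This argument is the known one (see [12] for SMV, and [6, 13] for MMV results), and we include it for completeness.

**OMP with the row norm $\|\cdot\|$**

1. Start with $R=B$ and $T=\emptyset$.
2. While $R\ne0$:

   (a) add to $T$ an index $j$ that maximizes $\|a_j^TR\|$;

   (b) fit $B$ by least squares with the atoms in $T$, and let $R$ be the residual.

The original and modified algorithms of [1] use the $\ell_2$ and $\ell_1$ norms, respectively.

**Theorem 4.1** *Suppose that $AX=B$ and that $X$ has $k<(1+1/M)/2$ nonzero rows. Then OMP, with any row norm and any rule for ties, returns $X$ after $k$ iterations.*

*Proof.* Let $S$ index the nonzero rows of $X$, and suppose that the current $T$ is a proper subset of $S$. Then $R=AU$, where $U$ vanishes outside $S$ and agrees with $X$ on $S\setminus T$. In particular $U\neq0$. Scale so that a largest row $u_i$ has norm $1$. For every $j\notin S$,

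$$\|a_i^TR\|\ \ge\ 1-(k-1)M\ >\ kM\ \ge\ \|a_j^TR\|.$$

Hence $R\ne0$ and the next index lies in $S$. It is not in $T$, because $R$ is orthogonal to the atoms already chosen.

After $k$ iterations, $T=S$ and $R=0$. The fitted coefficients solve $AY=B$ with at most $k$ nonzero rows, so they equal $X$ by Theorem 2.2. $\blacksquare$

For $L\ge2$, the hypothesis $k\le(1+M)/((1+\sqrt L)M)$ of [1, Thm. 4.2] implies ours. Theorem 4.3 of [1], and Theorem 4.2 when $L=1$, are printed with $k\le(1+1/M)/2$. We prove them only with strict inequality, and Example 5.1 shows that they can fail at equality.

## 5. EXAMPLES AND DISCUSSION

The threshold $(1+1/M)/2$ is known to be sharp [14]. The following small example shows what can happen at equality.

**Example 5.1** In $\mathbb R^4$, let $a_1,a_2,a_3$ be the first three coordinate vectors, and let

$$a_4=\tfrac13(1,1,1,\sqrt6)^T,\qquad a_5=\tfrac13(1,1,1,-\sqrt6)^T.$$

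Then $M=1/3$ and $(1+1/M)/2=2$. The representations of $b=a_4+a_5$ are

$$(2t,\,2t,\,2t,\,1-3t,\,1-3t),\qquad t\in\mathbb R.$$

The unique sparsest one has $t=0$ and $k=2$. But every $t\in[0,1/3]$ gives the same $\ell_1$ norm, so **(P1)** has no unique solution.

All five atoms have inner product $2/3$ with $b$. If ties go to the smallest index, OMP selects $a_1$, then $a_2$, then $a_3$, and stops with the wrong support. Repeating the column $b$ gives the same failure for every $L$.

The next example shows that Theorem 3.2 can improve on all three conditions of Corollary 3.3 by an arbitrarily large factor.

**Example 5.2** Let $d\ge4$. In $\mathbb R^2\oplus\mathbb R^d$, take two unit vectors of the first summand with inner product $1/2$. Add the $d+1$ unit vectors of a regular simplex in the second summand, whose pairwise inner products are $-1/d$. Then

$$M=\tfrac12,\qquad \mu(r)=\max(1/2,\ r/d)\quad\text{for }1\le r\le d.$$

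None of the conditions of Corollary 3.3 admits $k\ge2$, whereas Theorem 3.2 admits every $k\le d/2$. This range is the best possible. The simplex atoms sum to zero, so for $d/2<k\le d$ the sum of $k$ of them has a second representation using $d+1-k\le k$ atoms.

We have considered only exact data, and only thresholds computed from the Gram matrix. The spark bound and the support-dependent criterion in Theorems 2.2 and 3.4 of [1] are statements of a different kind, and we have not revisited them.
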